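\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sdom}{\mathcal{S}}
\newcommand{\Esp}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{The Price of Macro-Actions in\\ Nonmyopic Gaussian Process Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much is lost in nonmyopic \emph{Gaussian process optimization} (GPO) by planning with $H$ open-loop macro-actions instead of reacting to every observation. For every kernel, the worst-case loss in expected average output, relative to the unrestricted Bayes-optimal policy, equals $H^{-1}\max_{1\le m\le H}m\delta_{m-1}$ up to logarithmic factors, where the $\delta_m$ are Kolmogorov widths of the kernel. The loss is $\Theta(1/H)$ for the squared exponential kernel and, up to logarithmic factors, $H^{-\min(1,\nu/d)}$ for the Mat\'ern-$\nu$ kernel in dimension $d$. The upper bounds hold for every budget, every noise level and all motion constraints, including irreversible ones. They come from a conversion that turns any policy into an $H$-stage macro-action policy with exactly the same distribution of trajectories. The macro-actions must be allowed to differ in length. For equal lengths, we give a different bound whose constant is best possible.
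\end{abstract}

\section{Introduction}
\emph{Bayesian optimization} (BO) searches for large values of an unknown function using a finite budget of evaluations and, usually, a \emph{Gaussian process} (GP) belief. When a vehicle gathers the evaluations, each move restricts the later ones, so looking ahead matters. Unfortunately, nonmyopic planners~\cite{lam16,ling16,marchant14} are practical only for a short lookahead.

Kharkovskii, Ling and Low~\cite{source} extend the lookahead with \emph{macro-actions}, which are sequences of moves executed without consulting the measurements taken along the way. Their $\epsilon$-Macro-GPO policy branches on observations in only $H$ stages and is within $\epsilon$ of the best macro-action policy. This guarantee leaves out the loss caused by the macro-actions themselves. If that loss could be kept small only by letting $H$ grow with the budget, then macro-actions would merely postpone the difficulty of long horizons.

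Several lines of work bear on this loss. For partially observable planning with macro-actions~\cite{he11}, Flaspohler et al.~\cite{flaspohler20} bound it through the value of information, and Kong and Indelman~\cite{kong26} compute certificates for a given instance. Neither gives a number of stages that suffices at all horizons. Batch BO algorithms~\cite{desautels14,li22,ma26,sugiura26,takeno26} have regret bounds relative to the global maximum. These assume that any input can be queried at any time, and they are informative only when the budget is large compared with the maximum information gain. For controlled diffusions, the loss from piecewise constant controls is bounded in~\cite{krylov99,jpr19}, for a fixed state dimension and time horizon and bounded coefficients. None of these results answers the following question: \emph{How many macro-actions are needed to come within $\epsilon$ of the unrestricted Bayes-optimal policy, whatever the budget, the noise and the motion constraints?}

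The main difficulty is that a wrong turn may be impossible to undo, and the vehicle cannot make detours to collect data in advance. Our approach is to leave the distribution of trajectories untouched. We run a given policy on simulated measurements that have exactly the right law, and we make these out of the real prediction errors of \emph{earlier} macro-actions. The discrepancies between the simulated and the real posterior mean then telescope instead of accumulating. This yields:
\begin{enumerate}[(a)]
\item the worst-case loss for every kernel, up to logarithmic factors (Theorem~\ref{th:main});
\item a condition under which the loss is exactly of order $1/H$ (Theorem~\ref{th:smooth}), so that $\Theta(1/\epsilon)$ macro-actions are necessary and sufficient for the squared exponential kernel used in~\cite{source}; and
\item a sharp bound for macro-actions of equal length (Theorem~\ref{th:equal}).
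\end{enumerate}
Three ingredients have precedents. Joulani et al.~\cite{joulani13} feed stored observations to a black-box bandit algorithm to handle delays. Desautels et al.~\cite{desautels14} end a batch when its accumulated information crosses a threshold. Pending measurements are replaced by independent posterior samples in~\cite{snoek12,sugiura26}. To our knowledge, the exchange of real for simulated errors in Section~\ref{sec:exchange}, and the resulting bounds, are new.

\section{Modeling Mobile Sensing Tasks with Gaussian Processes}
\subsection{Notations and Preliminaries}
Let $\Sdom$ be a set of input locations. A \emph{task} consists of a budget $T$, a noise variance $\sigma_n^2\ge0$, finitely many prior observations $d_0$, a finite directed graph of agent states with a start state, and a known real function $R$ of the trajectory. Every state has a successor and carries a location in $\Sdom$. Several states may share a location, so a state can record heading, fuel or past commitments.

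The agent follows a walk $\mathbf{x}=(x_1,\dots,x_T)$ from the start state. At the location $s_t$ of $x_t$, it measures $z_t=y_{s_t}+\varepsilon_t$, with independent noise $\varepsilon_t\sim\mathcal{N}(0,\sigma_n^2)$. Policies may be randomized. Expectations within a task are conditional on $d_0$.

\subsection{Gaussian Process (GP)}
Write the phenomenon as $y_s=\mu_s+\ip{\phi_s}{\theta}$, where the features $\phi_s\in\ell^2$ are bounded and $\theta$ has independent standard Gaussian coordinates. The kernel is $\ip{\phi_s}{\phi_{s'}}$. Given $d_0$ and $t$ measurements, $\theta$ has mean $\hat\theta_t$ and covariance $\Sigma_t\preceq I$. With $\sigma_t^2\triangleq\phi_{s_t}^\top\Sigma_{t-1}\phi_{s_t}+\sigma_n^2$, define
\[
q_t\triangleq\Sigma_{t-1}\phi_{s_t}/\sigma_t,\qquad \xi_t\triangleq\big(z_t-\mu_{s_t}-\ip{\phi_{s_t}}{\hat\theta_{t-1}}\big)/\sigma_t .
\]
If $\sigma_t=0$, let $q_t=0$ and let $\xi_t$ be an independent standard Gaussian. Then
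\begin{equation}\label{eq:kalman}
\hat\theta_t=\hat\theta_{t-1}+q_t\xi_t,\qquad \Sigma_t=\Sigma_{t-1}-q_tq_t^\top,\qquad \sum_{t=1}^Tq_tq_t^\top\preceq I .
\end{equation}
The vector $q_t$ depends on the visited locations but not on the measurements. Under any policy, the \emph{innovations} $\xi_t$ are i.i.d.\ standard Gaussians, independent of the policy's private randomness. They determine the measurements, so we regard a policy as choosing $x_t$ from a random seed and $\xi_1,\dots,\xi_{t-1}$.

The relevant property of the kernel is its sequence of Kolmogorov widths. Define
\begin{equation}\label{eq:width}
\delta_m\triangleq\inf_{\dim\Esp\le m}\ \sup_{s,s'\in\Sdom}\dist(\phi_s-\phi_{s'},\Esp),\qquad
\Lambda_H\triangleq\max_{1\le m\le H}m\,\delta_{m-1},
\end{equation}
where $\Esp$ ranges over linear subspaces. Thus $\delta_m$ is the largest standard deviation of a difference $y_s-y_{s'}$ that remains after the best $m$ noiseless linear measurements. For finitely many locations the infimum is attained, by compactness. We assume $\delta_0>0$, since otherwise measurements are irrelevant to the objective below.

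Finally, let $n_H$ be the least number of values taken by a map $\iota:\Sdom\to\Sdom$ such that
\begin{equation}\label{eq:net}
\E\max_{s\in\Sdom'}|\ip{\phi_s-\phi_{\iota(s)}}{\theta}|\le\delta_0/H\quad\text{under the prior, for all finite }\Sdom'\subseteq\Sdom .
\end{equation}
Always $n_H\le|\Sdom|$. For a H\"older continuous kernel on $[0,1]^d$, rounding to a grid and Dudley's entropy bound give $\log n_H=\mathcal{O}(\log 2H)$.

\section{The Price of Macro-Actions}
\subsection{Problem Formulation}
The value of a policy $\pi$ is
\[
V(\pi)\triangleq\E\Big[\frac1T\sum_{t=1}^Tz_t+R(\mathbf{x})\Big].
\]
The information gained along a trajectory is a function of that trajectory. So $V$ includes the acquisition function of~\cite{source}, divided by $T$, for every exploration weight. It also allows travel costs.

An \emph{$H$-stage policy} selects a feasible walk, executes it in full, and only then reads its measurements. It does this at most $H$ times, and the lengths of the walks sum to $T$. Let $V^*$ be the supremum of $V$ over all policies, and $V_H^*$ the supremum over $H$-stage policies. For a given GP prior, the \emph{price of $H$ macro-actions} is
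\[
\mathcal{P}_H\triangleq\sup_{\text{tasks}}\,(V^*-V_H^*).
\]
Our lower bounds also cover the larger class of \emph{interruptible} $H$-stage policies. Such a policy always holds a complete open-loop plan, watches every measurement, and may replace its plan at most $H-1$ times.

\subsection{Matching Upper and Lower Bounds}
\begin{theorem}\label{th:main}
There are universal constants $c_0,C_0>0$ such that, for every GP prior and every $H\ge1$,
\[
\frac{c_0}{\log 2H}\cdot\frac{\Lambda_H}{H}\ \le\ \mathcal{P}_H\ \le\ C_0\,(\log 2H\cdot\log 2n_H)^{3/2}\cdot\frac{\Lambda_H}{H}.
\]
Moreover, in every task, every policy can be converted into an $H$-stage policy that has the same distribution of trajectories and loses at most the right-hand side. The lower bound holds for interruptible policies too.
\end{theorem}

For smooth kernels the logarithms can be removed.

\begin{theorem}\label{th:smooth}
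Suppose that all features lie in an ellipsoid with semi-axes $a_1\ge a_2\ge\dots>0$, and that $A\triangleq(\sum_ia_i^{2/3})^{3/2}$ is finite. Then
\[
c_0\,\delta_0/H\ \le\ \mathcal{P}_H\ \le\ 73A/H .
\]
The last two statements of Theorem~\ref{th:main} hold for these bounds as well.
\end{theorem}

The upper bounds are proved in Appendix~\ref{app:upper} and the lower bounds in Appendix~\ref{app:lower}. Appendix~\ref{app:cor} treats the two standard kernels:

\begin{corollary}\label{cor}
Let $\Sdom=[0,1]^d$ and $\mu\equiv0$. With constants $c,C>0$ depending only on the kernel and $d$:
\begin{enumerate}[(a)]
\item for the squared exponential kernel, $c/H\le\mathcal{P}_H\le C/H$;
\item for the Mat\'ern kernel with smoothness $\nu>0$,
\[
cH^{-\min(1,\nu/d)}\le\mathcal{P}_H\le CH^{-\min(1,\nu/d)}\log^3 2H .
\]
\end{enumerate}
Both lower bounds hold already for tasks with $R\equiv0$ and no prior observations.
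\end{corollary}

\begin{remark}
The number of stages needed for loss $\epsilon$ does not depend on $T$ or $\sigma_n$, although the maximum information gain is unbounded as $T\to\infty$ or $\sigma_n\to0$. Additional smoothness improves the exponent up to $\nu=d$ and no further. The ability to interrupt a macro-action improves the worst case by at most logarithmic factors.
\end{remark}

\subsection{The Exchange Policy}\label{sec:exchange}
We now describe the conversion of a policy $\pi$ into its \emph{exchange policy} $\pi'$. The parameters are numbers $\lambda>0$ and $\alpha\ge0$, a finite-dimensional subspace $\Esp$ with orthogonal projection $\Pi$, and positive definite matrices $G_1\preceq G_2\preceq\cdots$ on $\Esp$. The matrix $G_j$ may depend on the states visited before stage $j$.

The exchange policy runs $\pi$ on simulated innovations $\tilde\xi_t$. It keeps a store of randomness $g_j\in\Esp$ and an invertible matrix $Z_j$, starting from a private draw $g_1\sim\mathcal{N}(0,I)$ and $Z_1=\lambda I$. Let $e_t,e_t'$ be private independent standard Gaussians, and let $^+$ denote the pseudoinverse. Stage $j$ has four steps.

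\begin{enumerate}
\item \emph{Plan.} Set $\ell=g_j$ and $U=0$. For successive $t$, obtain $x_t$ from $\pi$ and put $\bar q_t=Z_j^{-1}\Pi q_t$. If $\tr U+\|\bar q_t\|^2<1$ and $t<T$, set $r_t=1$. Otherwise $t$ is the last step of the stage, and $r_t$ is the largest number in $[0,1]$ with $\tr U+r_t^2\|\bar q_t\|^2\le1$. In both cases, put $\psi_t=r_t\bar q_t$ and
\begin{equation}\label{eq:withdraw}
\tilde\zeta_t=\psi_t^\top(I-U)^+\ell+\sqrt{1-\psi_t^\top(I-U)^+\psi_t}\;e_t .
\end{equation}
Replace $\ell$ by $\ell-\psi_t\tilde\zeta_t$ and $U$ by $U+\psi_t\psi_t^\top$. Unless $t$ is the last step, give $\tilde\xi_t=\tilde\zeta_t$ to $\pi$. Let $\mathcal{T}_j$ be the set of steps of the stage and $U_j$ the final value of $U$.

\item \emph{Execute} the macro-action $(x_t)_{t\in\mathcal{T}_j}$ and compute its real innovations $\xi_t$.

\item \emph{Exchange.} With $r_t'=\sqrt{1-r_t^2}$, put $\zeta_t=r_t\xi_t+r_t'e_t'$ and $\chi_t=r_t'\xi_t-r_te_t'$, so that $\xi_t=r_t\zeta_t+r_t'\chi_t$. Set
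\begin{equation}\label{eq:exchange}
\tilde\xi_t=r_t\tilde\zeta_t+r_t'\chi_t,\qquad g_{j+1}=g_j+\sum_{t\in\mathcal{T}_j}\psi_t(\zeta_t-\tilde\zeta_t).
\end{equation}
This agrees with step 1 and supplies the innovation of the last step.

\item \emph{Enlarge.} Set
\begin{equation}\label{eq:grow}
Y_j=(Z_j^\top G_jZ_j)^{1/2},\qquad P_j=Z_jY_j^{-1},\qquad Z_{j+1}=Z_j+\alpha P_jU_j=P_j(Y_j+\alpha U_j).
\end{equation}
\end{enumerate}

Since $U_j\preceq I$, we have $\psi_t\psi_t^\top\preceq I-U$ in~\eqref{eq:withdraw}, so the square root is real. For $t\in\mathcal{T}_j$, define $b_t\triangleq\alpha P_j\psi_t$. Because $P_j^\top G_jP_j=I$,
\begin{equation}\label{eq:energy}
\sum_{t\in\mathcal{T}_j}b_t^\top G_jb_t=\alpha^2\tr U_j\le\alpha^2 .
\end{equation}
The loss of $\pi'$ can be computed exactly (Appendix~\ref{app:exchange}). Write
\[
w\triangleq\frac1T\sum_t\phi_{s_t},\qquad M\triangleq\sum_tq_t\xi_t,\qquad \tilde M\triangleq\sum_tq_t\tilde\xi_t,\qquad F\triangleq\sum_tb_t\zeta_t .
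\]

\begin{lemma}\label{lem:exchange}
The $\tilde\xi_t$ are i.i.d.\ standard Gaussians independent of the seed of $\pi$, so $\pi'$ and $\pi$ have the same distribution of trajectories. For every fixed vector $o$, and every bounded $\Esp$-valued function $v$ of the seed and the $\tilde\xi_t$,
\begin{align}
V(\pi)-V(\pi')&=\E\ip{w-o}{\tilde M-M},\label{eq:loss}\\
\E\ip{v}{\tilde M-M}&=\lambda\,\E\ip{v}{g_1}+\E\ip{v}{F}.\label{eq:identity}
\end{align}
There is a filtration in which $b_t$ is predictable and $\zeta_t$ is standard Gaussian given the past. All of this remains true for any other rule that determines $r_t\in[0,1]$, and whether $t$ ends a stage, from $x_1,\dots,x_t$, provided that $U_j\preceq I$ and that $r_t=1$ except at last steps.
\end{lemma}

A larger $\alpha$ increases $F$ but lengthens the stages. The next lemma quantifies this trade-off on every trajectory (Appendix~\ref{app:count}).

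\begin{lemma}\label{lem:count}
Let $L\ge1$, $A>0$, $\dim\Esp\le H/(4L)$, $\alpha=64\sqrt L\,A H^{-3/2}$ and $\lambda\le\alpha H/(8A)$. Suppose that, whenever $H$ stages have been completed, $G=G_{H+1}$ satisfies
\[
(\tr G^{1/3})^{3/2}\le A\qquad\text{and}\qquad\sum_{j\le H}\sum_{t\in\mathcal{T}_j}b_t^\top Gb_t\le L\alpha^2H .
\]
Then $\pi'$ uses at most $H$ stages.
\end{lemma}

\begin{remark}
The one-dimensional case with $G_j=1$ shows where $1/H$ comes from. There $Z_j\approx\alpha j$, so stage $j$ uses up variance at least about $(\alpha j)^2$. Only one unit of variance is available, so $H$ stages suffice once $\alpha\approx H^{-3/2}$. Then $F$ has size $\alpha\sqrt H\approx1/H$.
\end{remark}

\subsection{Macro-Actions of Equal Length}
In~\cite{source}, all macro-actions have the same length $\kappa$ and $T=\kappa H$. The price then depends on the signal-to-noise ratio of a single macro-action (Appendix~\ref{app:equal}).

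\begin{theorem}\label{th:equal}
Suppose that $\|\phi_s\|^2\le\sigma_y^2$ for all $s$ and that $\sigma_n>0$. Let $\eta=(\kappa-1)\sigma_y^2/\sigma_n^2$, and let $W=\E\max_s\ip{\phi_s}{\theta}$ under the prior, with $s$ ranging over the locations of the task. Every policy can be converted into one that uses macro-actions of length exactly $\kappa$, has the same distribution of trajectories, and loses at most
\[
W\sqrt{\eta/(1+\eta)} .
\]
For all $\kappa$, $H$, $\sigma_y$ and $\sigma_n$, there are a prior and a task in which every policy with macro-actions of length $\kappa$ falls short of $V^*$ by at least $1-1/H$ times this amount.
\end{theorem}

\begin{remark}
If all feasible walks of length $\kappa$ are available as macro-actions, Theorem~\ref{th:equal} extends the guarantee of~\cite{source} to the unrestricted optimum: the expected total loss of $\epsilon$-Macro-GPO is at most $\epsilon+TW\sqrt{\eta/(1+\eta)}$. The theorem also shows that Theorems~\ref{th:main} and~\ref{th:smooth} need variable lengths. With little noise, macro-actions of length $2$ can lose nearly $W$, however large $H$ is.
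\end{remark}

\section{Discussion}
The upper bounds use only that $w$ is a convex combination of features determined by the simulated run. Taking $w$ to be the feature of a final recommended location gives the same bounds for Bayesian simple regret. Taking the graph to be complete gives them for batch BO with $H$ batches and no additional evaluations.

Our results concern the number of stages at which a planner must branch on observations. They do not make the search over macro-actions efficient, and they do not apply to a small library of macro-actions fixed in advance. The lower bounds are worst cases over tasks, so a particular motion model may lose less. The general lower bound in Theorem~\ref{th:main} uses prior observations and a known cost $R$, whereas those in Corollary~\ref{cor} use neither. We have not determined the exact logarithmic factors.

\section{Conclusion}
The worst-case price of planning with $H$ macro-actions is governed by the Kolmogorov widths of the kernel. For the squared exponential kernel on a bounded domain, $\Theta(1/\epsilon)$ stages are necessary and sufficient to come within $\epsilon$ of the Bayes-optimal average output. Macro-actions of variable length therefore remove the dependence of planning depth on the budget.

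\appendices
\section{Proof of Lemma~\ref{lem:exchange}}\label{app:exchange}
Let $\mathcal{G}_t$ be generated by the seed of $\pi$, $g_1$ and $(\zeta_i,\chi_i,e_i)_{i\le t}$. Let $\mathcal{F}_t\subseteq\mathcal{G}_t$ be generated by the seed and $(\tilde\zeta_i,\chi_i)_{i\le t}$. The quantities $x_t,r_t,\psi_t,b_t$, and whether $t$ ends a stage, are $\mathcal{F}_{t-1}$-measurable. The real innovations are i.i.d.\ and independent of all private draws, and $(\zeta_t,\chi_t)$ is a predictable orthogonal transformation of $(\xi_t,e_t')$. Hence $(\zeta_t,\chi_t,e_t)$ is a standard Gaussian vector independent of $\mathcal{G}_{t-1}$. So $(\mathcal{G}_t)$ is the filtration claimed in the lemma.

\emph{Law of the simulation.} For $t\in\mathcal{T}_j$, with sums over $i\in\mathcal{T}_j$, $i\le t$, put
\[
\ell_t=g_j-\sum\psi_i\tilde\zeta_i,\qquad f_t=\sum\psi_i\zeta_i,\qquad U_{(t)}=\sum\psi_i\psi_i^\top .
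\]
We show by induction that, given $\mathcal{F}_t$,
\begin{equation}\label{eq:invariant}
\ell_t\sim\mathcal{N}(0,I-U_{(t)})\ \text{ and }\ f_t\sim\mathcal{N}(0,U_{(t)})\ \text{ are independent.}
\end{equation}
At the last step of a stage, \eqref{eq:invariant} gives $g_{j+1}=\ell_t+f_t\sim\mathcal{N}(0,I)$. So it also holds for the values $(\ell,f,U)=(g_{j+1},0,0)$ with which the next stage starts, as it does for $(g_1,0,0)$.

Let $(\ell,f,U)$ be the values just before step $t$. Given $\mathcal{F}_{t-1}$, the variables $\ell,f,\zeta_t,\chi_t,e_t$ are independent centered Gaussians. Since $\psi_t$ lies in the range of $I-U$, \eqref{eq:withdraw} shows that $\tilde\zeta_t$ has variance $1$ and that its covariance with $\ell$ is $\psi_t$. Therefore $\tilde\zeta_t$, $\chi_t$, $\ell-\psi_t\tilde\zeta_t$ and $f+\psi_t\zeta_t$ are uncorrelated and hence independent. The last two have covariances $I-U_{(t)}$ and $U_{(t)}$. This proves~\eqref{eq:invariant}. It also shows that $\tilde\xi_t$ is standard Gaussian given $\mathcal{F}_{t-1}$, which is the first claim of the lemma.

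\emph{Proof of~\eqref{eq:loss}.} Conditioning on all measurements and private draws, and using~\eqref{eq:kalman}, gives
\[
V(\pi')=\E\Big[R(\mathbf{x})+\frac1T\sum_t\mu_{s_t}+\ip{w}{\hat\theta_0+M}\Big].
\]
The same formula holds for a real run of $\pi$. The trajectory and the vector $M$ of such a run have the law of $(\mathbf{x},\tilde M)$. Subtract the two formulas and use $\E M=\E\tilde M=0$.

\emph{Proof of~\eqref{eq:identity}.} Let $J$ be the number of stages. By~\eqref{eq:exchange}, $\Pi q_t(\tilde\xi_t-\xi_t)=Z_j\psi_t(\tilde\zeta_t-\zeta_t)$ for $t\in\mathcal{T}_j$. Summation by parts and~\eqref{eq:grow} give
\begin{equation}\label{eq:parts}
\Pi(\tilde M-M)=\sum_{j=1}^JZ_j(g_j-g_{j+1})=\lambda g_1+\alpha\sum_{j=1}^JP_jU_jg_{j+1}-Z_{J+1}g_{J+1}.
\end{equation}
All matrices here are functions of the trajectory. They are thus $\mathcal{F}_T$-measurable and take finitely many values. By~\eqref{eq:invariant}, $\E[g_{J+1}|\mathcal{F}_T]=0$.

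Now work on the event that stage $j$ ends at step $t$. Given $\mathcal{F}_t$, the vectors $f_t-U_jg_{j+1}$ and $g_{j+1}$ are jointly Gaussian and centered, with cross-covariance $U_j-U_j=0$. So they are independent. The rest of the simulation is a function of $\mathcal{F}_t$, $g_{j+1}$ and $(\zeta_i,\chi_i,e_i)_{i>t}$, and these last variables are independent of $\mathcal{G}_t$. It follows that $\E[f_t-U_jg_{j+1}|\mathcal{F}_T]=0$.

Since $\alpha P_jf_t=\sum_{i\in\mathcal{T}_j}b_i\zeta_i$, the vector~\eqref{eq:parts} has the same conditional expectation given $\mathcal{F}_T$ as $\lambda g_1+F$. As $v$ is $\mathcal{F}_T$-measurable, \eqref{eq:identity} follows.\qed

\section{Proof of Lemma~\ref{lem:count}}\label{app:count}
For a matrix $X$ with singular values $\mathsf{s}_1(X)\ge\mathsf{s}_2(X)\ge\cdots$, let $\Phi(X)\triangleq\sum_i\mathsf{s}_i(X)^{1/2}$. This function is monotone on positive semidefinite matrices. The inequalities of Rotfel'd and Horn~\cite[Sec.~IV.2]{bhatia97} state that
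\[
\Phi(X+X')\le\Phi(X)+\Phi(X'),\qquad\Phi(XX')\le\sum_i\big(\mathsf{s}_i(X)\,\mathsf{s}_i(X')\big)^{1/2}.
\]

Suppose that more than $H$ stages are used. Then $\tr U_j=1$ for $j\le H$. By~\eqref{eq:grow},
\[
Z_{j+1}^\top G_{j+1}Z_{j+1}\succeq Z_{j+1}^\top G_jZ_{j+1}=(Y_j+\alpha U_j)^2,
\]
so $\tr Y_{j+1}\ge\tr Y_j+\alpha$. Hence
\begin{equation}\label{eq:potential}
\alpha H\le\tr Y_{H+1}=\Phi\big(G^{1/2}Z_{H+1}Z_{H+1}^\top G^{1/2}\big).
\end{equation}
For $t\in\mathcal{T}_j$, put $\hat q_t=Z_j\psi_t=r_t\Pi q_t$. Expanding~\eqref{eq:grow} and using $U_j^2\preceq U_j$,
\[
Z_{j+1}Z_{j+1}^\top\preceq Z_jZ_j^\top+\sum_{t\in\mathcal{T}_j}\big(b_t\hat q_t^\top+\hat q_tb_t^\top+b_tb_t^\top\big).
\]
Let $B$ and $Q$ have columns $G^{1/2}b_t$ and $G^{1/2}\hat q_t$, for $t$ in the first $H$ stages. Summing over $j$, \eqref{eq:potential} and Rotfel'd's inequality give
\begin{equation}\label{eq:three}
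\alpha H\le\lambda\tr G^{1/2}+2\Phi(BQ^\top)+\Phi(BB^\top).
\end{equation}
We have $\|B\|_F^2\le L\alpha^2H$ by assumption, and $QQ^\top\preceq G$ by~\eqref{eq:kalman}. The first term of~\eqref{eq:three} is at most $\lambda(\tr G^{1/3})^{3/2}\le\alpha H/8$. By the inequalities of Horn and H\"older, the second is at most
\[
2\|B\|_F^{1/2}(\tr G^{1/3})^{3/4}\le2(L\alpha^2H)^{1/4}A^{1/2}=\alpha H/4 .
\]
The third is at most $\sqrt{\dim\Esp}\,\|B\|_F\le\alpha H/2$. Together they give $\alpha H\le7\alpha H/8$, a contradiction.\qed

\section{Proofs of the Upper Bounds in Theorems~\ref{th:main} and~\ref{th:smooth}}\label{app:upper}
In both proofs, the term $\lambda\E\ip{v}{g_1}$ in~\eqref{eq:identity} can be made as small as desired by the choice of $\lambda$. If $\Esp=\{0\}$, then $\pi'$ uses one stage and $F=0$.

\subsection{Theorem~\ref{th:smooth}}
Let $o$ be the center of the ellipsoid, and use its axes as coordinates. Let $m=\lfloor H/4\rfloor$. Let $\Esp$ be spanned by the first $m$ axes, or by all of them if there are fewer. Take $G_j=G=\operatorname{diag}(a_i^2)$ on $\Esp$ for all $j$. By~\eqref{eq:energy}, Lemma~\ref{lem:count} applies with $L=1$, so at most $H$ stages are used.

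By convexity, $w$ lies in the ellipsoid. The Cauchy--Schwarz inequality and~\eqref{eq:energy} give
\[
\E\ip{\Pi(w-o)}{F}\le(\E F^\top GF)^{1/2}\le\alpha\sqrt H=64A/H .
\]
Every coordinate of $M$ and of $\tilde M$ has second moment at most $1$, by~\eqref{eq:kalman}. Also $a_{m+1}^{2/3}\le A^{2/3}/(m+1)$. Therefore
\[
\E\ip{(I-\Pi)(w-o)}{\tilde M-M}\le2\Big(\sum_{i>m}a_i^2\Big)^{1/2}\le2a_{m+1}^{2/3}A^{1/3}\le\frac{2A}{m+1}\le\frac{8A}{H}.
\]
Lemma~\ref{lem:exchange} now bounds the loss by $73A/H$ for small $\lambda$.\qed

\subsection{Theorem~\ref{th:main}}
Here we choose $G_j$ by exponential weights, so that the variance of $F$ stays small at every location. We use a standard consequence of the exponential moment bound:
\begin{itemize}
\item[($*$)] If $n$ martingales start at $0$, have conditionally Gaussian increments, and each has total conditional variance at most $\varsigma^2$ almost surely, then the expected maximum of their absolute final values is at most $\varsigma\sqrt{2\log2n}$.
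\end{itemize}

\emph{Reduction to a subspace.} Write $n=n_H$, which we may assume finite, and $\Lambda=\Lambda_H$. Let $\Sdom_0$ be the range of the map $\iota$ in~\eqref{eq:net}, and let $o$ be the feature of a point of $\Sdom_0$. Put $L=3\log6n$ and $m=\lfloor H/(4L)\rfloor$. Choose $\Esp$ of dimension at most $m$ within distance $\delta_m$ of every $\phi_s-o$, $s\in\Sdom_0$. Put $v_s=\Pi(\phi_s-o)$. After shrinking $\Esp$, which leaves these projections unchanged, we may assume that the $v_s$ span it.

Let $w'=T^{-1}\sum_t\phi_{\iota(s_t)}$ and $v=\Pi(w'-o)$. The vector $M$ is a conditional expectation of $\theta-\hat\theta_0$, a centered Gaussian with covariance $\Sigma_0\preceq I$. The vector $\tilde M$ has the law of such a conditional expectation. So Jensen's inequality and~\eqref{eq:net} give $\E\ip{w-w'}{\tilde M-M}\le2\delta_0/H$. By~\eqref{eq:kalman} and ($*$), the component $(I-\Pi)(w'-o)$ contributes at most $2\delta_m\sqrt{2\log2n}$. Moreover, $\delta_0\le\Lambda$ and $\delta_m\le\Lambda/(m+1)\le4L\Lambda/H$. For small $\lambda$, Lemma~\ref{lem:exchange} thus yields
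\begin{equation}\label{eq:reduced}
V(\pi)-V(\pi')\le\big(3+8L\sqrt{2\log2n}\big)\frac{\Lambda}{H}+\E\max_{s\in\Sdom_0}|\ip{v_s}{F}| .
\end{equation}

\emph{Choice of $G_j$.} By the Kiefer--Wolfowitz theorem~\cite{kw60}, there is a probability vector $\rho^*$ on $\Sdom_0$ such that $v_s^\top(\sum_{s'}\rho^*_{s'}v_{s'}v_{s'}^\top)^{-1}v_s\le\dim\Esp$ for all $s$. Let $\rho_s=\rho_s^*/2+1/(2n)$. Set $A=5\Lambda(1+\log H)^{3/2}$, take $\alpha$ as in Lemma~\ref{lem:count}, and put $\tau=\alpha^2H$. Define
\[
E_j(s)=\sum_{i<j}\sum_{t\in\mathcal{T}_i}\ip{v_s}{b_t}^2,\qquad p_j(s)=\rho_s\exp(E_j(s)/\tau),\qquad G_j=\sum_{s\in\Sdom_0}p_j(s)v_sv_s^\top .
\]
The $G_j$ are nondecreasing, and $v_s^\top G_j^{-1}v_s\le2m$. By~\eqref{eq:energy}, the increments $\Delta_j(s)=E_{j+1}(s)-E_j(s)$ satisfy
\[
\Delta_j(s)\le2m\alpha^2\le\tau,\qquad\sum_sp_j(s)\Delta_j(s)\le\alpha^2 .
\]
Since $e^x\le1+2x$ on $[0,1]$, the total weight grows by at most $2/H$ per stage. For $j\le H+1$, it follows that
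\begin{equation}\label{eq:weights}
\sum_sp_j(s)\le3\qquad\text{and}\qquad E_j(s)\le\tau\log6n .
\end{equation}

\emph{Number of stages.} Suppose that $H$ stages have been completed, and let $G=G_{H+1}$. By~\eqref{eq:weights},
\[
\sum_{j\le H}\sum_{t\in\mathcal{T}_j}b_t^\top Gb_t=\sum_sp_{H+1}(s)E_{H+1}(s)\le L\alpha^2H .
\]
For every $k$, the $v_s$ lie within $\delta_k$ of a subspace of $\Esp$ of dimension at most $k$. So the eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$ of $G$ satisfy $\sum_{i>k}\gamma_i\le3\delta_k^2$. For $i\le\dim\Esp$, taking $k=\lfloor i/2\rfloor$ gives
\[
\gamma_i\le\frac{3\Lambda^2}{(i-k)(k+1)^2}\le\frac{24\Lambda^2}{i^3}.
\]
Hence $(\tr G^{1/3})^{3/2}\le A$. By Lemma~\ref{lem:count}, at most $H$ stages are used.

\emph{Main proof.} The bound~\eqref{eq:weights} therefore covers the whole run, and ($*$) gives
\[
\E\max_s|\ip{v_s}{F}|\le\sqrt{2\tau}\,\log6n=64\sqrt{2L}\,\frac AH\,\log6n .
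\]
Substituting this into~\eqref{eq:reduced} proves the upper bound.\qed

\section{Proofs of the Lower Bounds in Theorems~\ref{th:main} and~\ref{th:smooth}}\label{app:lower}
In this appendix, a \emph{round} measures two locations $s_i,s_i'$ once each, and its \emph{contrast} is $y_{s_i}-y_{s_i'}$.

\begin{lemma}\label{lem:commit}
Suppose that a noise variance, prior observations $d_0$ and $N=2H$ rounds are given. Suppose that each contrast has variance at most $\varsigma^2$ given $d_0$, and that each round reduces the posterior variance of its own contrast by at least $v_*>0$. Then $\mathcal{P}_H\ge v_*/(2048\varsigma)$, even for interruptible policies.
\end{lemma}
\begin{proof}
Fix an integer $K$. The agent is forced through the $N$ rounds and one further step. At step $2i+1$, it chooses among states that share a location and record a commitment $u_i\in\{0,1/K,\dots,1\}$. Afterwards, for each $i$, it is forced to spend $Ku_i$ steps at $s_i$ and $K(1-u_i)$ steps at $s_i'$. Thus $T=2N+1+NK$.

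Let $D_i$ be the $i$-th contrast minus its mean given $d_0$. Choose $R$ to cancel these means and to charge a quadratic cost. Up to a constant independent of the policy, the value is then
\[
\frac KT\sum_{i=1}^N\E\big[u_iD_i-8\varsigma(u_i-\tfrac12)^2\big].
\]
Here $D_i$ can be replaced by its conditional mean $X_i$ after round $i$. The \emph{regret} of round $i$ is the amount by which $u_iX_i-8\varsigma(u_i-\frac12)^2$ falls short of its maximum over $[0,1]$. An unrestricted policy can keep every regret below $2\varsigma/K^2$.

Consider an interruptible $H$-stage policy. Let $u_i^0$ be the $i$-th commitment in the plan that is in force when step $2i-1$ is taken, and let $X_i^0=16\varsigma(u_i^0-\frac12)$. If $u_i=u_i^0$ and $|X_i|\le8\varsigma$, the regret equals $(X_i-X_i^0)^2/(32\varsigma)$. Given the seed and the earlier rounds, $X_i^0$ is fixed and $X_i$ is Gaussian with variance at least $v_*$. Therefore
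\[
P\big(|X_i-X_i^0|<\sqrt{v_*}/4\big)+P\big(|X_i|>8\varsigma\big)\le\tfrac15+\tfrac1{64}<\tfrac14 .
\]
At most $H-1$ rounds have $u_i\ne u_i^0$. So the expected number of rounds with regret at least $v_*/(512\varsigma)$ is at least $3N/4-H=N/4$. Regrets are nonnegative, and $NK/T\to1$ as $K\to\infty$. The lemma follows.
\end{proof}

\emph{The bound $c_0\delta_0/H$, for every prior.} Take two locations whose contrast has variance $\varsigma^2\ge\delta_0^2/4$. Use them in every round, with no prior observations. One eigendirection of their $2\times2$ covariance matrix, with eigenvalue $\gamma$ say, accounts for at least half of $\varsigma^2$. Set $\sigma_n^2=N\gamma$. After $i$ rounds, the variance in this direction is $\gamma/(1+i/N)$. So Lemma~\ref{lem:commit} applies with $v_*=\varsigma^2/(8N)$. This proves the lower bound in Theorem~\ref{th:smooth}. It also proves that in Theorem~\ref{th:main} when $m=1$ attains the maximum in~\eqref{eq:width}.

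\emph{Main proof.} Now let $m\ge2$ attain the maximum, and put $\delta=\delta_{m-1}$, so that $\Lambda_H=m\delta$. Let
\[
\bar N=N\lceil\log_2(2H^2)\rceil,\qquad\sigma_n^2=36\bar N\delta^2/m .
\]
Choose $\bar N$ rounds greedily. Let $v_i$ be the supremum of the posterior variances of all contrasts after $i-1$ rounds, and use in round $i$ a pair whose contrast has posterior variance at least $v_i/2$. The $v_i$ are nonincreasing, and $v_1=\delta_0^2\le H^2\delta^2$.

We claim that $v_{\bar N+1}\ge\delta^2/2$. The final posterior covariance is $(I+\Omega)^{-1}$, where $\Omega=\sigma_n^{-2}\sum\phi_s\phi_s^\top$ is summed over the $2\bar N$ measurements. Let $k=\lfloor m/2\rfloor$. By maximality, $\delta_{k-1}\le m\delta/k\le3\delta$. Take a subspace of dimension at most $k-1$ that is within $3\delta$ of all differences of measured features, and adjoin one measured feature. The result has dimension at most $k$ and is within $3\delta$ of every measured feature.

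The compression of $\Omega$ to the orthogonal complement of this subspace has trace at most $18\bar N\delta^2/\sigma_n^2=m/2$. So it has fewer than $m/2$ eigenvalues above $1$. By interlacing, $\Omega$ has at most $m-1$ eigenvalues above $1$. If $\Esp$ is the span of their eigenvectors, then $\psi^\top(I+\Omega)^{-1}\psi\ge\dist(\psi,\Esp)^2/2$ for every $\psi$. The claim follows from the definition of $\delta_{m-1}$.

Thus $v_1/v_{\bar N+1}\le2H^2\le2^{\bar N/N}$, and some multiple $i$ of $N$ with $0\le i<\bar N$ satisfies $v_{i+N+1}\ge v_{i+1}/2$. Use the first $i$ rounds as prior observations, with any measured values, and apply Lemma~\ref{lem:commit} to the next $N$ rounds with $\varsigma^2=v_{i+1}\ge\delta^2/2$.

Each of these rounds starts with a contrast variance $v\ge\varsigma^2/4$. The difference of its two measurements alone reduces this variance by $v^2/(v+2\sigma_n^2)$, which is increasing in $v$. Since $\sigma_n^2\le72\bar N\varsigma^2/m$ and $\bar N\ge m$, we may take $v_*=\varsigma^2m/(2320\bar N)$. Then $v_*/\varsigma$ is at least a universal constant times $m\delta/(H\log2H)$.\qed

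\section{Proof of Corollary~\ref{cor}}\label{app:cor}
Constants here depend only on the kernel and $d$.

\emph{Upper bounds.} For the squared exponential kernel, let $u$ be $s$ divided coordinatewise by the length-scales, so that $\|u\|_\infty\le b$ for some $b$. We may take $\phi_{s,k}=\sigma_ye^{-\|u\|^2/2}u^k/\sqrt{k!}$, indexed by multi-indices $k$. These features lie in the ellipsoid with semi-axes $a_k=\sigma_y2^{(|k|+d)/2}b^{|k|}/\sqrt{k!}$. Since $\sum_ka_k^{2/3}<\infty$, Theorem~\ref{th:smooth} applies.

For the Mat\'ern kernel, noiseless measurements on a grid of spacing $h$ leave a posterior standard deviation of $\mathcal{O}(h^\nu)$ everywhere~\cite{wu93}. So $\delta_{m-1}=\mathcal{O}(m^{-\nu/d})$ and $\Lambda_H/H=\mathcal{O}(H^{-\min(1,\nu/d)})$. Apply Theorem~\ref{th:main}.

\emph{The bound $c/H$ with $R\equiv0$.} We adapt the proof of Lemma~\ref{lem:commit}. Fix three distinct locations. Their covariance matrix $S$ is positive definite for both kernels. Each of $N=2H$ rounds measures all three, with $\sigma_n^2=N$. The commitment after a round is a vector of visiting frequencies for $K$ steps of the final phase. It is chosen from the probability vectors with entries in $K^{-1}\mathbb{Z}$ that lie in the disc of radius $1/3$ around the uniform vector.

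Let $X_i$ be the posterior mean vector after round $i$, projected onto the plane of vectors with zero sum. Its increment in round $i$ has covariance at least $(c_1/N)I$ on that plane, because
\[
(S^{-1}+\tfrac{i-1}NI)^{-1}-(S^{-1}+\tfrac iNI)^{-1}\succeq N^{-1}(S^{-1}+I)^{-2}.
\]
Let $e$ be a unit vector in the plane that points from the center of the disc toward the commitment planned at the start of round $i$ (any unit vector if that commitment is the center). Let $X_i^\perp$ be the component of $X_i$ orthogonal to $e$. Relative to the best point of the disc, the planned commitment has regret at least
\[
\tfrac13\big(\|X_i\|-|\ip{e}{X_i}|\big)\ge\|X_i^\perp\|^2/(6\|X_i\|).
\]
With probability at least $3/4$, both $\|X_i^\perp\|^2\ge c_1/(16N)$ and $\|X_i\|\le8\sqrt{\tr S}$. Counting rounds as in Lemma~\ref{lem:commit} and letting $K\to\infty$ gives $\mathcal{P}_H\ge c/H$.

\emph{The bound $cH^{-\nu/d}$ with $R\equiv0$.} Let $\sigma_n=0$ and fix an integer $k>\nu$. On a grid in $[0,1]^d$ of spacing $h\asymp N^{-1/d}$, choose $N$ disjoint stencils $s_{i,0},\dots,s_{i,k}$ of consecutive points along the first axis. In round $i$, the agent measures stencil $i$. It then chooses a parity, and revisits each $s_{i,l}$ with $l$ of that parity $\binom kl$ times. Either choice takes $2^{k-1}$ steps and reveals nothing new. The two rewards differ by $D_i=\sum_l(-1)^l\binom kly_{s_{i,l}}$.

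The spectral density is of order $(1+\|\omega\|^2)^{-\nu-d/2}$. Hence
\[
\operatorname{Var}D_i\le C_1\int|1-e^{\mathrm{i}h\omega_1}|^{2k}\|\omega\|^{-2\nu-d}\,\mathrm{d}\omega=C_2h^{2\nu}.
\]
A smooth bump of height $1$ and radius $h$ at $s_{i,0}$ vanishes at all other grid points. Its norm in the reproducing kernel Hilbert space, which is the Sobolev space of order $\nu+d/2$, is $\mathcal{O}(h^{-\nu})$. By the Cauchy--Schwarz inequality, the variance of $D_i$ given the earlier stencils is therefore at least $c_2h^{2\nu}$.

These two bounds give a constant $p>0$, independent of $h$, such that the parity planned at the start of a round is worse than the other by at least $h^\nu$ with probability at least $p$. Take $N=\lceil2H/p\rceil$. In expectation, at least $pN-H\ge pN/2$ such rounds pass without a change of plan. An unrestricted policy always chooses the better parity, and $T=\mathcal{O}(N)$. So $\mathcal{P}_H\ge ch^\nu$, which is of order $H^{-\nu/d}$.\qed

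\section{Proof of Theorem~\ref{th:equal}}\label{app:equal}
The case $\kappa=1$ is trivial. Otherwise, let $\Esp$ be spanned by the features of the task's locations, and take $\alpha=0$ and $\lambda^2=\eta/(1+\eta)$. End a stage every $\kappa$ steps, with $r_t=0$ at last steps.

Let $\Sigma$ be the posterior covariance at the start of stage $j$. Let $\Omega=\sigma_n^{-2}\sum\Sigma^{1/2}\phi_{s_t}\phi_{s_t}^\top\Sigma^{1/2}$, summed over the first $\kappa-1$ steps of the stage. Then $\tr\Omega\le\eta$. Over the same steps,
\[
\sum q_tq_t^\top=\Sigma^{1/2}\Omega(I+\Omega)^{-1}\Sigma^{1/2}\preceq\lambda^2I .
\]
So $U_j\preceq I$, and Lemma~\ref{lem:exchange} applies with $F=0$. The loss is $\lambda\E\ip{w}{g_1}\le\lambda W$.

For the lower bound, take two locations with $y_s=-y_{s'}\sim\mathcal{N}(0,\sigma_y^2)$, and let $R\equiv0$. The agent must spend $\kappa-1$ steps at $s$. At step $\kappa$, it chooses $s$ or $s'$ and stays there until the end. This choice is part of the first macro-action, so every policy with macro-actions of length $\kappa$ has value $0$. After $\kappa-1$ measurements, the posterior mean of $y_s$ has standard deviation $\lambda\sigma_y$. Following its sign has value $(1-(\kappa-1)/T)\lambda W\ge(1-1/H)\lambda W$.\qed

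\end{document}
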